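\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\G}{\boldsymbol{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Majority Illusions in Scale-Free Percolation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{A network is in Majority-majority illusion if most of its nodes see a local majority for the color that is globally in the minority. Venema-Los, Christoff, Donderwinkel and Grossi proved that this happens with probability tending to $1$ in planar continuum scale-free percolation, for one explicit choice of parameters, when the red nodes are those of degree above $10$. We give a short proof of their theorem, with the same parameters and coloring. Its main step is a first-moment bound on the number of blue neighbors of a node, which implies that most nodes have neighbors, all of them red. The proof needs no local convergence theorem.}

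\section{Introduction}

\begin{table}[t]
\centering
\caption{The three estimates behind Theorem~\ref{thm:main}, for a typical node $o$ of weight $X_o^2$. The first makes blue the global majority. The other two leave probability above $1/2$ for $o$ to have neighbors that are all red.}
\label{tab:bounds}
\medskip
\begin{tabular}{|l||c|c|}
\hline
\textit{Event} & Probability given $X_o=x$ & Probability\\ \hline\hline
$o$ is red & $\le x/10$ & $<1/3$\\ \hline
$o$ has a blue neighbor & $\le x/10$ & $<1/3$\\ \hline
$o$ has no neighbor & $e^{-x}$ & $<1/6$\\ \hline
\end{tabular}
\end{table}

An opinion held by a few well-connected people can look like the prevailing one to everybody else. Lerman, Yan and Wu \cite{LYW} named this the \emph{majority illusion}. Venema-Los, Christoff, Donderwinkel and Grossi \cite{VCDG} recently asked how likely it is in large random networks. Their main result on its occurrence \cite[Theorem 3.6]{VCDG} concerns continuum scale-free percolation (CSFP). For the parameters in \eqref{eq:parameters} below, with a node colored red exactly when it has more than $10$ neighbors, most nodes are under the illusion with probability tending to $1$. In this paper we show that the theorem follows from counting blue neighbors.

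\paragraph{Contribution}
We prove that theorem in full, with a slightly stronger conclusion: most nodes have a red neighbor and no blue one (Theorem~\ref{thm:main}). Table~\ref{tab:bounds} lists all the estimates that we need on a typical node. The ordinary law of large numbers, applied to a tiling of the plane, transfers them to finite graphs. Beyond elementary probability, the proof uses only two textbook facts on Poisson processes, thinning and the Mecke formula.

Appendix~\ref{app}, which the main proof does not use, treats the other two limit laws of \cite{VCDG}. We shorten the proof for independent colorings. The law for Erd\H{o}s--R\'enyi graphs needs a correction: for integer mean degree $c\ge1$ and integer coloring parameter $x_0$, it holds when $x_0\ge c+2$, but fails when $x_0=c+1$ and $c$ is large.

\paragraph{Related work and choice of method.}
The only earlier proof of the CSFP theorem that we know is the one in \cite{VCDG}. Inspired by work on the friendship paradox \cite{HHP}, it starts from the local convergence theorem of van der Hofstad, van der Hoorn and Maitra \cite{HHM} and extends it to colored graphs. In the limit graph, it derives the weight distribution of a neighbor of the root, and uses a second point process for that neighbor's edges to non-neighbors of the root. It then truncates both weights, conditions on the degree of the root, and combines numerical Poisson tail values with Markov's inequality. We keep from \cite{VCDG} the plan of computing at a root and of applying Markov's inequality to its low-degree neighbors. However, we ask that there be \emph{no} such neighbor, and we compute their expected number directly. This removes the second point process, the truncations, the conditioning on the degree and the Poisson tail values.

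The ingredients are classical. The model comes from \cite{DHH,DW}. Its degree distribution (Lemma~\ref{lem:degree}) is due to Deprez and W\"uthrich \cite{DW} and is also used in \cite{VCDG}. Blue neighbors are rare because of the size bias behind Feld's friendship paradox \cite{Feld}, which was linked to majority illusions in \cite{LYW}. Cutting space into independent blocks is a standard device, and far more general laws of large numbers for spatial graphs can be found in \cite{PY}.

\section{Preliminaries}

We recall the definition of the illusion, and then describe the random graph and the two facts about it that we take as known.

\subsection{Graphs and Majority Illusions}

Consider a finite graph whose nodes are colored red or blue. The \emph{majority winner} of a set of nodes is the color held by more than half of them, if there is one.

\begin{definition}[Majority illusion, as in \cite{VCDG}]
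A node is under \emph{majority illusion} if its set of neighbors and the set of all nodes both have a majority winner, and these winners differ. The graph is in \emph{Majority-majority (\texttt{Mm}) illusion} if this holds for more than half of its nodes.
\end{definition}

In Section~\ref{sec:main}, a node is red if its degree in the graph under consideration exceeds $10$, and blue otherwise. The \emph{$2$-ball} of a node $v$ is the subgraph induced by the nodes within graph distance $2$ of $v$, rooted at $v$. It determines the colors of $v$ and of its neighbors.

\subsection{Large Random Graphs}

\paragraph{The CSFP model}
The nodes of the infinite graph $\G=\langle V,E\rangle$ form a Poisson process of rate $1$ in $\RR^d$. They carry independent weights with $\PP(W>w)=w^{-\beta}$ for $w\ge1$. Given the nodes and weights, each pair $u,v$ is joined independently with probability $1-\exp(-\lambda W_uW_v/\|u-v\|^\alpha)$. As in \cite{VCDG}, we take
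\begin{equation}\label{eq:parameters}
d=2,\qquad \alpha=4,\qquad \beta=0.505,\qquad \lambda=\frac{1}{101^2\pi^3}.
\end{equation}
Write $\G[A]$ for the subgraph induced by the nodes in $A\subseteq\RR^2$. The finite CSFP graph is $\G_n=\G[[0,n]^2]$.

We call $X_v=\sqrt{W_v}$ the \emph{strength} of $v$. A generic strength $X$ satisfies
\[
\PP(X>x)=x^{-1.01}\quad(x\ge1),\qquad \EE[X]=101,
\]
and nodes of strengths $x,y$ at displacement $z$ are joined with probability
\[
\varphi(x,y,z)=1-\exp\left(-\lambda x^2y^2/\|z\|^4\right).
\]
Let $\G^z$ be $\G$ with an extra node at $z$, which receives an independent strength and is joined to the other nodes by the same rule. The extra node at the origin is the \emph{root} $o$, and $D_o$ is its degree in $\G^o$.

\paragraph{Two facts on Poisson processes}
The first is \emph{thinning}: if each point $z$ of a rate $1$ Poisson process is kept independently with probability $q(z)$, then the number of kept points is Poisson with mean $\int q(z)\,dz$ \cite[Chapter 5]{LP}. The second is the \emph{Mecke formula}: for every nonnegative measurable function $f$ of a node and of the graph, including its positions and strengths,
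\begin{equation}\label{eq:mecke}
\EE\Big[\sum_{v\in V}f(v,\G)\Big]=\int_{\RR^2}\EE[f(z,\G^z)]\,dz.
\end{equation}
See \cite[Chapter 4]{LP}, and \cite[Equation (3.6)]{DH} for the version with random edges. Note that $\G^z$ shifted by $-z$ has the law of $\G^o$.

\section{Majority Illusions in Large CSFP Graphs}\label{sec:main}

After explaining the idea in \ref{sec:strategy}, we reduce the problem to the root in \ref{sec:root} and prove the theorem in \ref{sec:coloring}.

\subsection{Proof Strategy}\label{sec:strategy}

The mean degree in $\G$ turns out to be $101$, whereas a blue node has degree at most $10$. So blue nodes hold less than a tenth of all edge ends, however numerous they are. A node of strength $x$ has $x$ neighbors on average, and we should therefore expect at most $x/10$ blue ones. Lemma~\ref{lem:blue} confirms this. Since most strengths are well below $10$, most nodes are blue and yet have no blue neighbor. It then remains to check that few nodes are isolated.

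\subsection{From the Root to Finite Graphs}\label{sec:root}

\begin{lemma}\label{lem:degree}
For $x,y\ge1$ we have $\int_{\RR^2}\varphi(x,y,z)\,dz=xy/101$. Given $X_o=x$, the degree $D_o$ is $\Poi(x)$. Almost surely, all degrees in $\G^o$ are finite.
\end{lemma}

\begin{proof}
If $\xi$ is exponential with mean $1$, then $\varphi(x,y,z)=\PP(\|z\|^2\le xy\sqrt{\lambda/\xi})$. The integral is thus the expected area of a disc:
\[
\pi xy\sqrt\lambda\;\EE[\xi^{-1/2}]=\pi^{3/2}\sqrt\lambda\,xy=\frac{xy}{101}.
\]
By thinning, given $X_o=x$, the degree $D_o$ is Poisson with mean $x\,\EE[X]/101=x$. In particular it is finite, so by \eqref{eq:mecke} the expected number of nodes of infinite degree in $\G$ is $0$. Adding $o$ raises each degree by at most $1$.
\end{proof}

\begin{proposition}\label{prop:lln}
Consider a property of nodes that depends only on their $2$-ball, and let $\rho$ be the probability that $o$ has it in $\G^o$. Then the proportion of nodes that have it in $\G_n$ converges in probability to $\rho$.
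\end{proposition}

\begin{proof}
Let $F(A)$ count the nodes that have the property in $\G[A]$. Tile the plane by the squares of the grid $L\mathbb{Z}^2$, and call a node \emph{cut} if its $2$-ball in $\G$ has a node outside its tile. An uncut node has the same $2$-ball in $\G$ as in $\G[A]$, for every $A$ containing its tile.

The set $S$ of positions in the $2$-ball of $o$ is almost surely finite. By \eqref{eq:mecke}, a tile contains on average $\epsilon_LL^2$ cut nodes, where
\[
\epsilon_L=\int_{(0,1)^2}\PP\big(u+S/L\not\subseteq[0,1]^2\big)\,du\longrightarrow0\qquad(L\to\infty)
\]
by dominated convergence. Again by \eqref{eq:mecke}, a tile $T$ contains on average $\rho L^2$ nodes that have the property in $\G$. Hence $|\EE[F(T)]/L^2-\rho|\le\epsilon_L$.

Let $T_1,\dots,T_m$, with $m=\lfloor n/L\rfloor^2$, be the tiles inside $[0,n]^2$. They cover all of it but an area of at most $2Ln$, so
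\[
\EE\Big|F([0,n]^2)-\sum_{i=1}^mF(T_i)\Big|\le\epsilon_Ln^2+2Ln.
\]
The $F(T_i)$ are i.i.d.\ and integrable. By the law of large numbers, $n^{-2}\sum_iF(T_i)$ converges in mean to $\EE[F(T)]/L^2$. Therefore
\[
\limsup_{n\to\infty}\EE\big|n^{-2}F([0,n]^2)-\rho\big|\le2\epsilon_L.
\]
Now let $L\to\infty$, and note that the number of nodes of $\G_n$, divided by $n^2$, converges in probability to $1$.
\end{proof}

\subsection{The Degree-Based Coloring}\label{sec:coloring}

\begin{theorem}\label{thm:main}
Let $\G_n$ be the CSFP graph with parameters \eqref{eq:parameters}, in which nodes of degree above $10$ are red and all others are blue. With probability tending to $1$ as $n\to\infty$, more than two thirds of the nodes are blue, and more than half of the nodes have a red neighbor and no blue neighbor. In particular, the probability that $\G_n$ is in \texttt{Mm} illusion tends to $1$.
\end{theorem}

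The main step is the following bound.

\begin{lemma}\label{lem:blue}
The number $B$ of blue neighbors of $o$ in $\G^o$ satisfies
\[
\EE[B\mid X_o=x]\le x/10.
\]
\end{lemma}

\begin{proof}
A node $v\in V$ is a blue neighbor of $o$ exactly when it is joined to $o$ and has degree at most $9$ in $\G$. Given $\G$ and $X_o=x$, it is joined to $o$ with probability $\varphi(x,X_v,v)$. Put $h(y)=\PP(\Poi(y)\le9)$. By \eqref{eq:mecke} and Lemma~\ref{lem:degree},
\begin{align*}
\EE[B\mid X_o=x]
&=\EE\Big[\sum_{v\in V}\varphi(x,X_v,v)\,\mathbf{1}_{\{\deg_{\G}(v)\le9\}}\Big]\\
&=\int_{\RR^2}\EE\big[\varphi(x,X,z)\,h(X)\big]\,dz
=\frac{x}{101}\,\EE[Xh(X)].
\end{align*}
This is at most $10x/101$, because for every $y>0$,
\[
y\,h(y)=\sum_{j=1}^{10}j\,\frac{e^{-y}y^j}{j!}\le10.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $X_o=x$, the events $\{D_o>10\}$ and $\{B\ge1\}$ each have probability at most $\min\{1,x/10\}$, by Markov's inequality and Lemmas~\ref{lem:degree} and~\ref{lem:blue}. So each of them has probability at most
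\[
\EE\big[\min\{1,X/10\}\big]=\frac1{10}\int_0^{10}\PP(X>t)\,dt\le\frac{1+\ln10}{10}<\frac13.
\]
The density of $X$ is at most $1.01x^{-2}$ on $[1,\infty)$, so by Cauchy--Schwarz,
\[
\PP(D_o=0)=\EE[e^{-X}]\le1.01\Big(\int_1^\infty x^{-4}dx\int_1^\infty e^{-2x}dx\Big)^{1/2}=\frac{1.01}{e\sqrt6}<\frac16.
\]
Hence
\[
\PP(o\text{ is blue})>\frac23
\qquad\text{and}\qquad
\PP(D_o\ge1,\ B=0)>1-\frac16-\frac13=\frac12.
\]
Both properties depend only on the $2$-ball, so Proposition~\ref{prop:lln} gives the two claimed proportions. When they hold, blue is the global majority winner, while more than half of the nodes have red as the majority winner among their neighbors.
\end{proof}

\section{Discussion and Conclusions}

The proof compares the degree threshold with the typical degree and with the mean degree. It uses little else about \eqref{eq:parameters}, and so gives a partial answer to the question in \cite{VCDG} of which parameters produce the illusion.

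Take any dimension $d$, any $\alpha>d$ and $\tau=\alpha\beta/d>1$, and color a node red when its degree exceeds an integer $k$. Define strengths by $X=W^{d/\alpha}$, and put
\[
\mu=\EE[X]=\frac{\tau}{\tau-1},\qquad a=v_d\,\Gamma(1-d/\alpha)\,\lambda^{d/\alpha}\mu,
\]
where $v_d$ is the volume of the unit ball. The integral in Lemma~\ref{lem:degree} becomes $axy/\mu$, the degree becomes $\Poi(ax)$, and Proposition~\ref{prop:lln} holds with cubes as tiles. The three conditional bounds of Table~\ref{tab:bounds} become $ax/(k+1)$, $kx/\mu$ and $e^{-ax}$. Now suppose that
\[
a\ge1,\qquad k+1\ge10a,\qquad \mu\ge10k.
\]
Then the first two bounds are again at most $x/10$. Moreover $\mu\ge90$, so $\tau\le90/89$ and $\PP(D_o=0)\le\tau/(e\sqrt6)<1/6$. The conclusion of Theorem~\ref{thm:main} therefore holds throughout this region, in which the theorem itself is the case $a=1$, $k=10$, $\mu=101$. We have not determined the full range of parameters.

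\appendix
\section{The other two limit laws}\label{app}

Both laws rest on the following inequality.

\begin{lemma}\label{lem:swap}
If $p\le1/2$ and $k\ge0$, then $q=\PP(\Bin(k,p)>k/2)$ is at most $p$.
\end{lemma}

\begin{proof}
For $j>k/2$ we have $(1-p)\PP(\Bin(k,p)=j)\le p\,\PP(\Bin(k,p)=k-j)$. Summing over these $j$ gives $(1-p)q\le p(1-q)$.
\end{proof}

\subsection{Independent identical colorings}

We follow the second-moment argument of \cite{VCDG}, with Lemma~\ref{lem:swap} in place of its Chernoff bound.

\begin{theorem}[{\cite[Theorem 3.1]{VCDG}}]\label{thm:iid}
Take graphs of size tending to infinity in which the proportion of pairs of nodes within distance $2$ tends to $0$. Color each node independently, red with a fixed probability $p\ne1/2$ and blue otherwise. Then the probability of \texttt{Mm} illusion tends to $0$.
\end{theorem}

\begin{proof}
By symmetry assume $p<1/2$. Let the graph have $m$ nodes and $\delta m^2$ ordered pairs within distance $2$, equal nodes included, so that $\delta\to0$. Consider the number of red nodes and the number of nodes that see a red majority. An \texttt{Mm} illusion requires one of them to exceed $m/2$. Both have mean at most $pm$, by Lemma~\ref{lem:swap}. Both have variance at most $\delta m^2$, since nodes at distance above $2$ contribute independently. By Chebyshev's inequality, the probability of \texttt{Mm} illusion is at most $2\delta/(1/2-p)^2$. For random graphs with $\delta\to0$ in probability, condition on the graph and use bounded convergence.
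\end{proof}

\subsection{Erd\H{o}s--R\'enyi graphs with degree-based colorings}

Theorem 3.5 of \cite{VCDG} states that the limit below is $0$ for all integers $x_0>c$. Its proof takes the degree of a neighbor of the root to be $\Poi(c)$, whereas that degree is $1+\Poi(c)$. The extra edge matters when $x_0=c+1$.

\begin{theorem}
Let $x_0>c\ge1$ be integers. In the Erd\H{o}s--R\'enyi graph $\G_{n,c/n}$, color the nodes independently given the graph, a node of degree $j$ being red with probability $\PP(\Poi(x_0)\le j)$ and blue otherwise. As $n\to\infty$, the probability of \texttt{Mm} illusion tends to $0$ if $x_0\ge c+2$. It tends to $1$ if $x_0=c+1$ and $c$ is sufficiently large.
\end{theorem}

\begin{proof}
The average over $\G_{n,c/n}$ of a bounded function of the $2$-ball converges in probability to its expectation at the root of a Galton--Watson tree with $\Poi(c)$ offspring \cite[Theorem 2.18]{Hof}. This applies to the conditional means, given the graph, of the two counts in the proof of Theorem~\ref{thm:iid}, divided by $n$. The conditional variances of these counts are again at most $\delta n^2$, and counting paths gives $\EE[\delta]\le(1+c+c^2)/n$. So both proportions converge in probability to the corresponding probabilities in the tree.

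Let $Y\sim\Poi(c)$ and $Z\sim\Poi(x_0)$ be independent, and put $p_j=\PP(Z-Y\le j)$. The root of the tree is red with probability $p_0$. It has $\Poi(c)$ children, which are independently red with probability $p_1$. Let $s$ be the probability that more than half of them are red. Provided $p_0<1/2$, the probability of \texttt{Mm} illusion tends to $0$ if $s<1/2$ and to $1$ if $s>1/2$.

\emph{The case $x_0\ge c+2$.} If a sum of independent Bernoulli variables has an integer mean, then that mean is a median \cite{JS}. Apply this to the independent sum $\Bin(M,x_0/M)+\Bin(M,1-c/M)$, subtract $M$ and let $M\to\infty$. This gives $\PP(Z-Y\ge x_0-c)\ge1/2$. Thus $p_0<p_1\le1/2$, and Lemma~\ref{lem:swap} gives $s\le(1-e^{-c})p_1<1/2$.

\emph{The case $x_0=c+1$.} In law, $Z-Y=\Delta+U$, where $\Delta$ is the difference of two independent $\Poi(c)$ variables and $U\sim\Poi(1)$ is independent of $\Delta$. By the local central limit theorem, $\sqrt{4\pi c}\,\PP(\Delta=i)$ is bounded uniformly in $i$ and $c$, and tends to $1$ for each integer $i$ as $c\to\infty$. Since $\Delta$ is symmetric, $\sqrt{4\pi c}\,(\PP(\Delta\le i)-1/2)$ tends to $i+1/2$ and is $O(|i|+1)$ uniformly in $c$. By dominated convergence,
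\[
\sqrt{4\pi c}\,(p_j-1/2)\longrightarrow\EE[j-U+1/2]=j-1/2.
\]
Hence $p_0<1/2$ for large $c$. The numbers of red and blue children are independent Poisson variables with means $cp_1$ and $c(1-p_1)$. Their difference has variance $c$ and mean $c(2p_1-1)\sim\sqrt{c/(4\pi)}$. By the central limit theorem, $s\to\Phi(1/\sqrt{4\pi})>1/2$ as $c\to\infty$, where $\Phi$ is the standard normal distribution function.
\end{proof}

\end{document}
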